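# LINEAR WORST-CASE TIME PER ITERATION FROM TWO INVARIANTS: A SHORT PROOF FOR THE DYNAMIC NETWORK SIMPLEX METHOD

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Optimal Transport instances that change over time can be re-solved by restarting the NETWORK SIMPLEX method from the previous optimum. The expensive part of an iteration is to maintain the reduced cost matrix under splitting, merging, adding a constant, and minimum queries. A recent theorem states that the first two operations take $\mathrm{O}(n)$ worst-case time and the last two take $\mathrm{O}(1)$ time, where $n$ is the number of input points. We give a short, self-contained proof of these bounds. We regard the cells of a matrix as points in the plane and store them in one net tree. A single two-step procedure performs both splitting and merging, and its cost is a geometric series. The method is deterministic and merges any two matrices of matching dimensions, whatever operations produced them.

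## 1 INTRODUCTION

Optimal Transport (OT) measures the cost of moving one distribution of mass onto another. Let $\mathcal{A}=\{a_i\}$ and $\mathcal{B}=\{b_j\}$ contain $n$ points in total, with nonnegative weights $\alpha_i$ and $\beta_j$ of equal sum. For a **cost matrix** $(c_{ij})$, the problem is

$$\min_{w\ge 0}\ \sum_{i,j}c_{ij}w_{ij}\qquad\text{s.t.}\quad \sum_j w_{ij}=\alpha_i,\quad \sum_i w_{ij}=\beta_j. \tag{1}$$

The NETWORK SIMPLEX method (Cunningham, 1976) solves (1) exactly and can reuse an old solution when the input changes. However, one iteration may alter $\Theta(n^2)$ reduced costs, and the next iteration needs their minimum.

Eppstein (2000) used tree clustering to perform a pivot in $\mathrm{O}(\sqrt m)$ time on a network with $m$ arcs, which is $\mathrm{O}(n)$ for OT. Xu & Ding (2024) expressed an iteration as cutting and reassembling a matrix, and obtained expected $\mathrm{O}(n)$ time with their SKIP ORTHOGONAL LIST.

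Recently, Anonymous (2026, Theorem 3.3) stated worst-case bounds for the matrix operations themselves: $\mathrm{O}(n)$ for SPLIT and MERGE, and $\mathrm{O}(1)$ for UPDATE and QUERY. Their *Bi-resolution Matrix Decomposition Tree* (BMD Tree) combines a square-root recursion, two block sizes per level, and rules for rebalancing the blocks. Its recurrence is solved for an idealized decomposition, in which a block of side $k$ makes exactly $\sqrt k$ recursive calls. The maintained invariant only gives $\mathrm{O}(\sqrt k)$ calls. The constant matters, since with $c\sqrt k$ calls and $c>1$ the recurrence yields $\mathrm{O}(k(\log k)^{\log_2 c})$.

### 1.1 OUR CONTRIBUTIONS

We prove all the bounds of that theorem, and its consequence for simplex iterations, with a simpler structure in place of the BMD Tree (Theorem 3.5). More precisely, a SPLIT or MERGE along a line of length $\ell$ takes $\mathrm{O}(\ell+\log n)$ worst-case time. No earlier data structure is used as a black box.

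**Where does the difficulty come from?** The structures above group the rows, group the columns, and keep a minimum for pairs of groups. In a deterministic structure the groups must be rebalanced, and each change must be carried over to the pairs. The groups may also fail to match. Suppose we split a matrix into left and right halves, rotate the rows of one half, and merge again. The row groups of the two halves need no longer line up.

We avoid both issues by **grouping cells instead of rows and columns**. Our groups need not be rectangles. We only require that level-$k$ nodes be at least $2^k$ apart and less than $2^k$ from their children. To split or merge, we delete the nodes close to the line and greedily find new parents for their children. This touches $\mathrm{O}(\ell/2^k+1)$ nodes at level $k$, and summing over $k$ finishes the proof. There are no balanced search trees, rebalancing cases, random choices, or recurrences to solve.

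The two invariants and the greedy rule come from net trees and cover trees (Gao et al., 2006; Har-Peled & Mendel, 2006; Beygelzimer et al., 2006). Our contribution is to apply them to the cells of a matrix and to bound the repair along a line.

## 2 PRELIMINARIES

This section fixes the notation and recalls what an iteration does. Further related work is discussed in Appendix A.

### 2.1 NOTATIONS

Matrices are nonempty, have entries in $\mathbb{R}\cup\{+\infty\}$, and have at most $N$ rows and $N$ columns, where $2\le N=\mathrm{O}(n)$. Put $H=\lceil\log_2N\rceil$. Rows and columns are numbered from $0$. A **cell** is an index pair $(i,j)$, and the **distance** between two cells is $\max\{|i-i'|,|j-j'|\}$. Thus any two cells of a matrix are less than $2^H$ apart. Index arithmetic, memory access, and addition, subtraction and comparison of entries take constant time.

### 2.2 NETWORK SIMPLEX METHOD

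The method keeps a spanning tree $T$ of the complete bipartite graph on $\mathcal{A}\cup\mathcal{B}$, together with potentials $h$. The **reduced cost matrix** $R$ has entries $r_{ij}=c_{ij}-h(a_i)+h(b_j)$, which vanish on the edges of $T$.

An iteration removes a *leaving edge* from $T$, creating components $T_1$ and $T_2$. It reconnects them by an *entering edge* $(a_s,b_t)$ with $a_s\in T_1$ and $b_t\in T_2$. There are two kinds of iterations.

- A **primal iteration**, used after a point moves, takes $r_{st}$ to be a minimum entry of $R$. It then finds the leaving edge on the tree path between $a_s$ and $b_t$.
- A **dual iteration**, used after weights change, first finds the leaving edge on a tree path, which determines $T_1$ and $T_2$. It then minimizes $r_{st}$ over $a_s\in T_1$ and $b_t\in T_2$.

Finding the path, selecting the leaving edge and changing the flow take $\mathrm{O}(n)$ time by traversing $T$. Finally, $\delta=r_{st}$ is added to the potentials on $T_1$, so that

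$$r_{ij}\ \leftarrow\ r_{ij}-\delta\cdot\mathbf{1}[a_i\in T_1]+\delta\cdot\mathbf{1}[b_j\in T_1]. \tag{2}$$

## 3 NET TREE TECHNIQUE

Section 3.1 reduces an iteration to four matrix operations. Section 3.2 defines the structure and its repair procedure, and Section 3.3 bounds the running time.

### 3.1 THE OVERALL FRAMEWORK

We maintain a collection of matrices under the following operations. The outputs of SPLIT and MERGE replace their inputs.

- SPLIT: cut a matrix in two between consecutive rows or consecutive columns.
- MERGE: join two matrices of equal height side by side, or stack two matrices of equal width.
- UPDATE: increase every entry of a matrix by a given real number.
- QUERY: report a smallest entry of a matrix and its cell.

**Proposition 3.1.** *With the rows and columns of $R$ kept in Euler tour order, a primal or dual iteration requires $\mathrm{O}(1)$ of these operations and $\mathrm{O}(n)$ additional time.*

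This reduction is the one used by Xu & Ding (2024) and Anonymous (2026), building on Tarjan (1997). Appendix B defines the order and gives a proof.

### 3.2 THE CONSTRUCTION OF THE NET TREE

**Definition 3.2 (Net tree).** A net tree of a matrix is a rooted tree with its root at level $H$, all leaves at level $0$, and each child one level below its parent. Every node sits at a cell, and every cell carries exactly one leaf. Distances between nodes are those between their cells, and two invariants hold:

- **Packing:** distinct level-$k$ nodes are at distance at least $2^k$.
- **Covering:** a level-$k$ node is at distance less than $2^k$ from each of its children.

For the initial tree, put a level-$k$ node at every cell whose coordinates are both multiples of $2^k$. Its parent is found by rounding the coordinates down to multiples of $2^{k+1}$.

**Store only differences.** The **label** of a node $v$ at cell $(i,j)$ is the triple $x(v)=(i,j,z)$. For a leaf, $z$ is the matrix entry. For an internal node, $z$ is an arbitrary finite reference value, set to $0$ when the node is created. Instead of its label, a node stores its list of children and two vectors:

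$$\mathtt{off}(v)=x(v)-x(\mathrm{parent}(v)),\qquad \mathtt{best}(v)=x(w)-x(v),$$

where $w$ is a leaf of smallest entry below $v$. For the root we set $\mathtt{off}(v)=x(v)$, and for a leaf we set $\mathtt{best}(v)=0$. In particular, $+\infty$ is never subtracted. For an internal node,

$$\mathtt{best}(v)=\text{a vector of least third coordinate in }\{\mathtt{off}(u)+\mathtt{best}(u): u\text{ a child of }v\}. \tag{3}$$

Adding a vector to $\mathtt{off}(\mathrm{root})$ adds it to every label. Hence we can shift all coordinates, or all entries, in constant time.

**One procedure for SPLIT and MERGE.** Before a MERGE, shift the second matrix into its place beside the first. After a SPLIT, shift the second part back to the origin. In both operations the two parts are separated by a line at a half-integer coordinate, called the **seam**. By symmetry, assume that the seam is vertical, and let $\ell$ be the number of rows. Write $d(v)$ for the distance from a node $v$ to the seam. The procedure REPAIR has two steps.

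1. **Delete** every node $v$ of level $k\ge1$ with $d(v)<2\cdot2^k$.
2. **Adopt.** Treat each output matrix separately, using the nodes that sit in it. In round $k=1,\dots,H$, take the parentless nodes of level $k-1$, called *orphans*, one at a time. If some level-$k$ node is at distance less than $2^k$ from the orphan, make it the parent. Otherwise, create a level-$k$ parent at the orphan's own cell.

### 3.3 COMPLEXITY ANALYSIS

Call a level-$k$ node $v$ **near** if $d(v)<6\cdot 2^k$. We first count the near nodes, and then show that REPAIR changes no others.

**Lemma 3.3.** *In a net tree, (a) every node has at most $16$ children; (b) any $2^k$ consecutive rows contain at most $12$ near nodes of level $k$; (c) the root is near, and so is the parent of every near node.*

*Proof.* By packing, a square of $2^k\times2^k$ cells contains at most one level-$k$ node. The children of a level-$k$ node lie in a square of side $2^{k+1}$, which consists of $16$ squares of side $2^{k-1}$. This gives (a). The nodes in (b) lie in a rectangle of $2^k$ rows and $12\cdot2^k$ columns, which consists of $12$ squares of side $2^k$. For (c), the root has $d<2^H$, and the parent of a near level-$k$ node has $d<6\cdot2^k+2^{k+1}<6\cdot2^{k+1}$. □

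**Lemma 3.4.** *REPAIR produces a net tree of each output matrix. All deleted nodes, created nodes and orphans are near, and so is every node eligible to adopt an orphan.*

The proof, given in Appendix C, is a direct application of the triangle inequality. The two lemmas yield the main result.

**Theorem 3.5.** *Net trees support SPLIT and MERGE deterministically in $\mathrm{O}(\ell+\log N)=\mathrm{O}(n)$ worst-case time, where $\ell$ is the length of the seam, and UPDATE and QUERY in $\mathrm{O}(1)$ worst-case time. A $p\times q$ matrix needs $\mathrm{O}(pq+\log N)$ space and initialization time. Consequently, the reduced cost matrix can be maintained in $\mathrm{O}(n)$ worst-case time per simplex iteration.*

The reason is that, by Lemma 3.3(b), the number of near nodes in a net tree is at most

$$\sum_{k=0}^{H}12\left\lceil \ell/2^k\right\rceil\ \le\ 24\ell+12(H+1). \tag{4}$$

Appendix D completes the proof by checking that constant time per near node suffices.

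## 4 CONCLUSION

Packing and covering are enough to split and merge matrices in linear worst-case time while maintaining their minima. Like the theorem of Anonymous (2026), the result bounds the cost of one simplex iteration and leaves the number of iterations open. We have not optimized the constants or evaluated the structure experimentally.

## A RELATED WORK

**Pairs of clusters.** Keeping a minimum for pairs of clusters goes back to the two-dimensional topology trees of Frederickson (1985), whose clustering Eppstein (2000) applied to simplex pivots. Linear time per pivot is therefore not new. Neither is the idea of summing a geometrically decreasing cost over the levels, which underlies both topology trees and the structure of Xu & Ding (2024). Divided $k$-d trees (van Kreveld & Overmars, 1991) and cross-trees (Grossi & Italiano, 1999) split and concatenate point sets along either coordinate. Our argument differs from these in that it maintains no hierarchy on the spanning tree or on either coordinate order.

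**Hierarchies of nets.** Definition 3.2 is a variant of the hierarchies of Krauthgamer & Lee (2004), Gao et al. (2006), Har-Peled & Mendel (2006) and Beygelzimer et al. (2006). Reattaching an orphan, or else promoting it, is the standard way to repair such a hierarchy after a deletion. Izbicki & Shelton (2015) merge cover trees, and Gu et al. (2022) update them in batches.

**Relative values.** Storing a value as a difference from the parent, and a subtree minimum as a difference from the node, follows Sleator & Tarjan (1985). We treat coordinates in the same way.

## B PROOF OF PROPOSITION 3.1

*Proof.* Replace each edge of $T$ by two opposite arcs, and attach a loop to each vertex. Keep an Euler circuit of this digraph in an array, and order the rows and columns of $R$ as their loops appear there. The array, and the correspondence between points and matrix indices, can be rewritten in $\mathrm{O}(n)$ time per iteration.

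A primal iteration finds its entering edge with one QUERY. In either kind of iteration, removing the two arcs of the leaving edge divides the array into three possibly empty segments $X,Y,Z$. Here $Y$ is an Euler circuit of one component and $ZX$ is an Euler circuit of the other. SPLIT the rows and columns accordingly, obtaining at most $9$ nonempty blocks. The rows of each block belong to a single component, and so do its columns. A dual iteration now finds its entering edge by querying the blocks with rows in $T_1$ and columns in $T_2$.

Cut the array twice more, just before the loops of $a_s$ and $b_t$, and SPLIT accordingly. There are now at most $5$ segments and $25$ blocks. The change (2) is constant on each block, so one UPDATE per block performs it.

Rotate the circuits of $T_1$ and $T_2$ to start at the loops of $a_s$ and $b_t$, and call the results $E_1$ and $E_2$. Then $E_1,(a_s,b_t),E_2,(b_t,a_s)$ is an Euler circuit for the new tree. Apart from the two new arcs, it is a permutation of the segments. MERGE the blocks of each block row in this order, and then MERGE the block rows in the same order. □

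## C PROOF OF LEMMA 3.4

*Proof.* **Correctness.** Let $v$ be a node of level $k\ge1$ that survives Step 1, so $d(v)\ge2\cdot2^k$. By covering, each child $u$ of $v$ lies on the same side of the seam and has $d(u)>2^k=2\cdot2^{k-1}$. Thus $u$ also survives. The survivors therefore form intact subtrees, each on one side of the seam, and they include all leaves.

The survivors satisfy packing. This needs checking only for two level-$k$ nodes from different inputs of a MERGE. They lie on opposite sides of the seam, so their distance is at least $4\cdot2^k$ if $k\ge1$, and at least $1$ if $k=0$.

Step 2 adds an edge only when covering permits it, and a node only when packing permits it. Each new node has a child. At the end, every node below level $H$ has a parent, so each output contains a level-$H$ node. By packing it contains only one, because its cells are less than $2^H$ apart. Hence each output is a net tree.

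**Locality.** Deleted nodes are near by definition. We claim that every orphan $u$ of round $k$ satisfies

$$d(u)<3\cdot2^k=6\cdot2^{k-1}.$$

If $u$ is an old node, its level-$k$ parent was deleted, so $d(u)<2\cdot2^k+2^k$. Otherwise $u$ was created at the cell of an orphan of round $k-1$, and the claim follows by induction.

Since $u$ has level $k-1$, it is near. Any level-$k$ node at distance less than $2^k$ from $u$, including one created for $u$, has $d<4\cdot2^k$ and is near as well. □

## D PROOF OF THEOREM 3.5

*Proof.* QUERY returns $\mathtt{off}(\mathrm{root})+\mathtt{best}(\mathrm{root})$, which lists the row, column and value of a smallest entry. An UPDATE by $\delta$ adds $(0,0,\delta)$ to $\mathtt{off}(\mathrm{root})$. Both take constant time.

For SPLIT and MERGE, we carry out REPAIR in three passes.

- **List the near nodes.** Search each input tree from the root, computing labels by adding offsets and expanding only near nodes. By Lemma 3.3(a) and (c), this finds all near nodes in constant time each. Record them by level, with their labels.

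- **Delete and adopt.** By Lemma 3.4, both steps can be run on these lists, to which we append the nodes we create. Step 1 is a scan. In round $k$ of Step 2, put the near level-$k$ nodes of the output into $\lceil\ell/2^k\rceil$ buckets, sending a node in row $i$ to bucket $\lfloor i/2^k\rfloor$. Insert new nodes as they appear. Packing holds throughout, so each bucket has at most $12$ nodes, as in Lemma 3.3(b). Any eligible parent of an orphan in row $i$ lies in bucket $\lfloor i/2^k\rfloor$ or an adjacent one. Each orphan thus needs at most $36$ distance tests.

- **Restore the stored vectors.** REPAIR changes no surviving node's label. A node that is not near has no near descendant, by Lemma 3.3(c). By Lemma 3.4 it keeps its parent and its whole subtree, so its two vectors remain correct. Visit the near nodes of each output in order of increasing level. Recompute $\mathtt{off}$ from the recorded labels, which is possible because the parent of a near node is near. For internal nodes, recompute $\mathtt{best}$ by (3) from at most $16$ children.

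The inputs and outputs together comprise three net trees. We spend constant time per near node of these trees and per bucket, so (4) bounds the total by $\mathrm{O}(\ell+\log N)$.

By packing, any net tree of a $p\times q$ matrix has at most $\sum_{k=0}^H\lceil p/2^k\rceil\lceil q/2^k\rceil=\mathrm{O}(pq+\log N)$ nodes. The initial tree of Section 3.2 and its vectors are built bottom-up in constant time per node. The bound per simplex iteration now follows from Proposition 3.1. □
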